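\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fix}{\mathbf{fix}}
\DeclareMathOperator{\dist}{\mathbf{dist}}
\DeclareMathOperator{\tr}{\mathbf{tr}}

\title{Learning to Solve Nonexpansive Fixed-Point Problems\\ without Ground Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many operator evaluations are needed to bring $K$ nonexpansive fixed-point problems in Euclidean space to residual $\eps$.
From warm starts with errors $e_1,\dots,e_K$, the optimal single-problem method uses $O(K+\sum_i\|e_i\|/\eps)$ evaluations.
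We give a deterministic online method that uses $O(K+\|E\|_*/\eps+(K\|E\|_*/\eps)^{2/3})$, where $\|E\|_*$ is the nuclear norm of the matrix of errors.
The method is told $K$ and $\eps$, never sees a true solution, and assumes no relation between the operators.
In unrestricted dimension, no randomized method improves this bound by more than a constant factor in the worst case.
We then measure the value of ground truth.
Suppose that the solutions have norm at most $D$ and lie in an unknown $m$-dimensional subspace, with $2\le m\le D/\eps\le K\le e^{cm}$ for a small absolute constant $c$.
Without ground truth, the worst-case cost per problem is $\Theta((\sqrt m\,D/\eps)^{2/3})$ for deterministic methods and $\Omega((D/\eps)^{2/5})$ for randomized ones.
If each true solution is revealed after its problem is solved, it falls to $O(m\log(D/\eps))$.
All bounds count black-box evaluations and not auxiliary computation.
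\end{abstract}

\section{Introduction}

We are given a sequence of \emph{fixed-point problems}
\begin{equation}\label{eq:problem}
\text{find } z\in\R^p \quad\text{such that}\quad z=T_i(z),\qquad i=1,\dots,K.
\end{equation}
Each $T_i:\R^p\to\R^p$ has a fixed point and is nonexpansive, meaning that $\|T_ix-T_iy\|\le\|x-y\|$ for all $x,y$.
Typically $T_i=T_{\theta_i}$ is one step of gradient descent or of a splitting method, applied to a convex program with parameter $\theta_i$.
Problem $i$ comes with a \emph{warm start} $h_i$, which may be zero or the output of a learned predictor.

A solver has access to $T_i$ only through evaluations.
It \emph{solves} problem $i$ when it evaluates $T_i$ at a point whose \emph{residual} $\|T_iz-z\|$ is at most $\eps$.
Its \emph{cost} is the number of evaluations made until all $K$ problems are solved.
We say that it has \emph{ground truth} if an exact fixed point of each problem is revealed once that problem is solved.

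\paragraph{Acceleration.}
For one problem, the optimal cost is known.
If the warm start has error $e_i=z_i^\star-h_i$ relative to a fixed point $z_i^\star$, Halpern's iteration needs $O(1+\|e_i\|/\eps)$ evaluations \citep{halpern,lieder,kim}.
No deterministic method does better in the worst case \citep{parkryu}.
A better warm start therefore lowers the constant in front of $1/\eps$, and leaves the exponent unchanged.

\paragraph{Learning for optimization.}
\citet{l2ws} learn warm starts with two losses.
Their regression loss needs true solutions of the training problems, and their fixed-point residual loss does not.
They argue that true solutions carry global information that residuals lack, and in several of their experiments the regression loss gives longer-lasting gains.
Exact solutions, however, may be far more expensive than points with small residual, since such points can be far from every solution.
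This raises two questions.
How much can a solver learn from its own evaluations alone?
How much more can it learn from ground truth?

\paragraph{Our contributions.}
We answer the first question in terms of the error matrix $E=[e_1,\dots,e_K]$.
A deterministic solver that knows $K$ and $\eps$, takes the problems in order, and has no ground truth achieves cost
\begin{equation}\label{eq:law}
O\Big(K+\frac{\|E\|_*}{\eps}+\Big(\frac{K\|E\|_*}{\eps}\Big)^{2/3}\Big)
\end{equation}
on every sequence (Theorem~\ref{thm:main}).
There is no dependence on $p$ or on conditioning, and $T_\theta$ need not be continuous in $\theta$.
The same solver retains Halpern's guarantee up to a constant factor.
For independent, identically distributed problems whose errors have a finite second moment, it yields a bound on the expected cost of an unseen problem (Corollary~\ref{cor:gen}).
When the dimension is unrestricted, \eqref{eq:law} is the best possible bound in terms of $K$, $\eps$ and $\|E\|_*$, even for randomized solvers with ground truth (Theorem~\ref{thm:lower}).

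For the second question, we take solutions that lie in an unknown low-dimensional subspace (Theorem~\ref{thm:truth}).
In the regime of Table~\ref{tab:summary}, a deterministic solver without ground truth gains nothing from low rank beyond what the nuclear norm already gives.
With ground truth, the dependence on $1/\eps$ drops from polynomial to logarithmic.

\begin{table}[h]
\centering
\caption{Worst-case cost per problem when the solutions have norm at most $D$ and lie in an unknown $m$-dimensional subspace. Here $h_i=0$, the dimension $p$ is unrestricted, and $2\le m\le D/\eps\le K\le e^{cm}$.}
\label{tab:summary}
\begin{tabular}{ll}
\toprule
Solver & Evaluations per problem\\
\midrule
Halpern's iteration on each problem & $\Theta(D/\eps)$\\
Best deterministic solver without ground truth & $\Theta((\sqrt m\,D/\eps)^{2/3})$\\
Best randomized solver without ground truth & $\Omega((D/\eps)^{2/5})$\\
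Best deterministic solver with ground truth & $O(m\log(D/\eps))$\\
\bottomrule
\end{tabular}
\end{table}

These are statements about evaluations.
Between evaluations, our solver computes exact solutions of explicit convex programs.
We make no claim about running time, and we have not optimized constants.

\paragraph{Notation.}
We write $\|x\|$ for the Euclidean norm and $\|x\|_P=(x^TPx)^{1/2}$ for $P\succ0$.
The nuclear norm $\|Y\|_*$ is the sum of the singular values of $Y$.
The fixed points of $T$ form the set $\fix T$, and $\Pi_{\mathcal C}$ is the Euclidean projection onto $\mathcal C$.
An operator $A$ is firmly nonexpansive if $\ip{Ax-Ay}{x-y}\ge\|Ax-Ay\|^2$ for all $x,y$.
The letters $c$ and $C$ denote positive absolute constants, which may change between statements.

\paragraph{Outline.}
Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:framework} describes the solver, and Section~\ref{sec:bounds} bounds its cost.
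Section~\ref{sec:truth} compares learning with and without ground truth.
The longer proofs are in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

\paragraph{Learning warm starts.}
\citet{l2ws} bound the gap between the training and test residuals of a neural warm start.
Our bounds concern the number of evaluations, and they can be applied on top of any such predictor.
\citet{pan} bound the number of stored solutions that a nearest-neighbor warm start needs for a given iteration budget.
Their bounds use regularity in the parameter and are exponential in its dimension.

\paragraph{Algorithms with predictions.}
\citet{khodak22} learn warm starts online.
\citet{blum} compete with several warm starts at once, at a cost that is multiplicative in their number.
In the latter model each run returns the true solution, so ground truth is free.
Our main theorem does without it.

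\paragraph{Learning shared structure.}
Reusing a subspace across linear systems is classical \citep{recycling}.
\citet{lifelong} keep the span of earlier solutions in lifelong learning, and we use that idea in Theorem~\ref{thm:truth}(a).
The nuclear norm is a standard measure of how related a set of tasks is \citep{argyriou}.
Spectral norms and learned metrics also appear in mistake and regret bounds \citep{cavallanti,khodak19}.
We are not aware of an earlier nuclear-norm bound on the cost of solving \eqref{eq:problem}.
Our update of the metric is a space dilation in the sense of \citet{shor}, performed once per problem.

\paragraph{Cutting planes with a known geometry.}
\citet{bullins} and \citet{loginov} study first-order complexity on known sets whose geometry differs from that of the regularity assumption.
In particular, \citet{loginov} combine extragradient steps with deep cuts for monotone variational inequalities.
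Our single-problem subroutine is of this kind.
It also draws on level methods \citep{level}, accuracy certificates \citep{certificates}, the inscribed ellipsoid method \citep{tke}, and the transportation formula of \citet{burachik}.
What we add is a way to learn the geometry from the failures of the subroutine.

\paragraph{Lower bounds.}
Our deterministic lower bound uses a resisting oracle \citep{ny}.
The optimality of \eqref{eq:law} requires a single-problem bound for randomized solvers in dimension proportional to the number of evaluations.
We prove one by revealing a Haar matrix one column at a time, a device that \citet{dem} use for linear systems.

\section{Learning from certificates}\label{sec:framework}

The solver keeps a matrix $\Sigma\succeq I$ that describes the directions in which the warm starts tend to be wrong.
We first explain why $\Sigma$ is not fitted to computed solutions.
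We then describe how it is used and how it is learned.

\subsection{An illustrative example}

Let $p=K$ and $h_i=0$, and let $T_i$ overwrite coordinate $i$ with $1/\sqrt K$.
All $K$ operators fix the unit vector $\mathbf 1/\sqrt K$.
Yet iterating them from zero returns $K$ mutually orthogonal points.
Computed solutions can thus hide the structure of the true ones.

Each evaluation does give reliable information.
Nonexpansiveness implies $\ip{x-Tx}{x-z}\ge0$ for \emph{every} $z\in\fix T$.
We learn from halfspaces of this kind.
They hold for all fixed points at once, so the solver competes with the most favorable choice of solutions.

\subsection{Solver architecture}

The procedure $\textsc{Search}(T,h,\Sigma,n)$ takes a matrix $\Sigma\succeq I$ and an integer budget $n\ge\max\{1,\log\det\Sigma\}$.
Translate the space so that $h=0$, and put
\[
\delta=\eps/6,\quad A=(I+T)/2,\quad F=I-A,\quad
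\mathcal E=\{x:\|x\|_{\Sigma^{-1}}\le2n\delta\},\quad \Lambda=4n\delta^2\Sigma .
\]
Both $A$ and $F$ are firmly nonexpansive, and the residual at $x$ is $2\|Fx\|$.
For $z\in\R^p$ and $P\succ0$, let
\[
\Psi(z,P)=\tfrac12\big(z^T\Lambda^{-1}z+\tr(\Lambda^{-1}P)-p-\log\det(\Lambda^{-1}P)\big)\ge0 .
\]
This is the KL divergence of $\mathcal N(z,P)$ from $\mathcal N(0,\Lambda)$.
The procedure has three steps.
\begin{enumerate}
\item \emph{Localize.}
Set $\mathcal C_1=\mathcal E$.
In round $j=1,2,\dots$, let $(z_j,P_j)$ minimize $\Psi$ subject to
\begin{equation}\label{eq:cuts}
\ip{v_l}{z}+\|v_l\|_P\le\ip{v_l}{z_l}\qquad(l<j).
\end{equation}
This is a strictly convex program in $(z,P^{1/2})$.
Then set
\[
x_j=\Pi_{\mathcal C_j}(Az_j),\quad v_j=Az_j-Ax_j,\quad
\mathcal C_{j+1}=\{x\in\mathcal C_j:\ip{Fx_j}{x_j-x}\ge n\delta^2\}.
\]
Stop when $\mathcal C_{j+1}$ is empty.
\item \emph{Average.}
Take the probability vector $\lambda$ of least norm such that
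\begin{equation}\label{eq:gap}
\textstyle\sum_j\lambda_j\ip{Fx_j}{x_j-x}\le n\delta^2\qquad\text{for all }x\in\mathcal E .
\end{equation}
Put $\bar x=\sum_j\lambda_jx_j$ and $\bar g=\sum_j\lambda_jFx_j$.
If $\|\bar g\|_\Sigma>\delta$, return $g=-\bar g$.
\item \emph{Iterate.}
Otherwise run Halpern's iteration $y_0=\bar x$, $y_{k+1}=(\bar x+(k+1)Ty_k)/(k+2)$, and evaluate $T$ at $y_n$.
\end{enumerate}

\begin{lemma}\label{lem:search}
Let $T$ be nonexpansive, $\Sigma\succeq I$, and $n\ge\max\{1,\log\det\Sigma\}$.
Then $\textsc{Search}(T,h,\Sigma,n)$ is well defined and makes at most $34n$ evaluations.
It either solves the problem or returns a \emph{certificate} $g\ne0$ with
\begin{equation}\label{eq:cert}
\ip{g}{z-h}\ge\frac{\eps n}{6}\,\|g\|_\Sigma\qquad\text{for all }z\in\fix T .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:search}.
By the Cauchy--Schwarz inequality, a certificate can be returned only if
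\begin{equation}\label{eq:fail}
\eps n/6\le\|z-h\|_{\Sigma^{-1}}\le\|z-h\|\qquad\text{for all }z\in\fix T .
\end{equation}

\subsection{Learning rule}\label{sec:rule}

Set $\Sigma_1=I$.
For $i=1,\dots,K$, the solver does the following.
\begin{enumerate}
\item \emph{Solve.}
Call $\textsc{Search}(T_i,h_i,\Sigma_i,n)$ with $n=\max\{1,\lceil\log\det\Sigma_i\rceil\}$.
Keep doubling $n$ and calling again until the problem is solved.
\item \emph{Learn.}
If the first call succeeded, put $n_i=0$ and $g_i=0$.
Otherwise let $n_i$ be the last budget that failed, and let $g_i$ be the positive multiple of its certificate with
$\|g_i\|_{\Sigma_i}^2=\frac12\min\{1,n_i/K\}$.
Set
\begin{equation}\label{eq:update}
\Sigma_{i+1}^{-1}=\Sigma_i^{-1}-g_ig_i^T .
\end{equation}
\end{enumerate}
The doubling ends by \eqref{eq:fail}.
Since $\|g_i\|_{\Sigma_i}<1$, the right side of \eqref{eq:update} is positive definite.
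Hence $\Sigma_{i+1}\succeq\Sigma_i\succeq I$.

\section{Nuclear-norm bounds}\label{sec:bounds}

We bound the total cost on an arbitrary sequence, deduce a guarantee for unseen problems, and then show that the bound is optimal.

\subsection{Bounding the total cost}

\begin{theorem}\label{thm:main}
Let $T_1,\dots,T_K$ be nonexpansive operators on $\R^p$ that have fixed points, and let $h_1,\dots,h_K$ be arbitrary.
For every matrix $Y=[y_1,\dots,y_K]\in\R^{p\times K}$, the cost of the solver in Section~\ref{sec:rule} is at most
\[
C\Big(K+\frac{\|Y\|_*}{\eps}+\Big(\frac{K\|Y\|_*}{\eps}\Big)^{2/3}
+\frac1\eps\sum_{i=1}^K\dist(h_i+y_i,\fix T_i)\Big).
\]
\end{theorem}

\begin{proof}
Put $\phi_i=\|g_i\|_{\Sigma_i}$ and $M=\sum_in_i$.
By the matrix determinant lemma and $\phi_i^2\le1/2$,
\[
\log\det\Sigma_{i+1}-\log\det\Sigma_i=-\log(1-\phi_i^2)\le2\phi_i^2\le n_i/K .
\]
So $\log\det\Sigma_i\le M/K$ for all $i$.
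The budgets spent on problem $i$ sum to at most $1+M/K$ if $n_i=0$, and to at most $4n_i$ otherwise.
By Lemma~\ref{lem:search}, the cost is at most $34(K+5M)$.

It remains to bound $M$.
Let $d_i=\dist(h_i+y_i,\fix T_i)$ and $J=\{i:\eps n_i>12d_i\}$.
The indices outside $J$ contribute at most $12\sum_id_i/\eps$.
For $i\in J$, apply \eqref{eq:cert} to the fixed point nearest to $h_i+y_i$.
Since $\|g_i\|\le\phi_i$, we obtain
\[
\ip{g_i}{y_i}\ge\phi_i(\eps n_i/6-d_i)\ge\phi_i\eps n_i/12 .
\]
Summing \eqref{eq:update} gives
\[
\textstyle\sum_ig_ig_i^T=I-\Sigma_{K+1}^{-1}\preceq I .
\]
Thus the matrix with columns $g_i$ for $i\in J$, and zero columns elsewhere, has spectral norm at most one.
The spectral and nuclear norms are dual, so $\sum_{i\in J}\ip{g_i}{y_i}\le\|Y\|_*$.
Since $12\sqrt2<17$, it follows that
\[
\sum_{i\in J}n_i\min\{1,\sqrt{n_i/K}\}\le a,\qquad a=17\|Y\|_*/\eps .
\]
The indices in $J$ with $n_i\ge K$ contribute at most $a$ to $M$.
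The others satisfy $\sum n_i^{3/2}\le a\sqrt K$.
By H\"older's inequality, they contribute at most $K^{1/3}(a\sqrt K)^{2/3}=(aK)^{2/3}$.
\end{proof}

The solver does not know $Y$, so we may choose it in hindsight.
Taking $Y=E$ gives \eqref{eq:law}, and taking $Y=0$ gives Halpern's bound.
The proof applies to each realized sequence, so the warm starts may come from a predictor that is being trained along the way.

We may also take $h_i=0$ and let $y_i$ be the output of any network whose last linear layer has rank at most $m$.
Suppose that these outputs have norm at most $D$ and mean distance $\bar d$ from the solution sets.
Then $\|Y\|_*\le D\sqrt{mK}$.
Once $K\ge(\sqrt m\,D/\eps)^{2/3}$, the cost per problem is
\begin{equation}\label{eq:rank}
O\big(1+\bar d/\eps+(\sqrt m\,D/\eps)^{2/3}\big).
\end{equation}
The first two terms are Halpern's guarantee for that network.
The third is the price of having neither the network nor solutions to train it on, whatever its depth.

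\subsection{Generalization to unseen problems}

Let $\theta$ be random, and let each $T_\theta$ be nonexpansive with a fixed point $z^\star(\theta)$.
Fix a predictor $h$, and assume that $T_\theta(z)$, $z^\star(\theta)$ and $h(\theta)$ are measurable in $\theta$.
To train, run the solver on $N$ independent problems with $K=N$.
Then freeze $\Sigma_j$ for a uniformly random $j\in\{1,\dots,N\}$.
At test time, run only the \emph{Solve} step with this matrix.

\begin{corollary}\label{cor:gen}
Suppose that $e=z^\star(\theta)-h(\theta)$ has a finite second moment, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\E ee^T$.
Put $\nu_m=\sum_{l\le m}\sqrt{\mu_l}$ and $\tau_m=(\sum_{l>m}\mu_l)^{1/2}$.
The expected number of evaluations on an independent test problem is at most
\[
C\min_{0\le m\le p}\Big(1+\Big(\frac{\nu_m}{\eps}\Big)^{2/3}+\frac{\nu_m}{\eps\sqrt N}+\frac{\tau_m}{\eps}\Big).
\]
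\end{corollary}

\begin{proof}
The matrix $\Sigma_i$ depends only on the problems before $i$.
So the expected test cost is $1/N$ times the expected training cost.
In Theorem~\ref{thm:main}, let $y_i$ be the projection of $e_i$ onto the span of the top $m$ eigenvectors.
Then $\E\dist(h_i+y_i,\fix T_i)\le\tau_m$.
Concavity of $X\mapsto\tr X^{1/2}$ gives $\E\|Y\|_*\le\tr(\E YY^T)^{1/2}=\sqrt N\nu_m$.
Jensen's inequality handles the power $2/3$.
\end{proof}

For example, suppose that $\mu_l\le l^{-1-2a}$ with $0<a<1/2$, and that $\eps\le1$.
Take $m=\min\{p,\lceil\eps^{-1/(1+a)}\rceil\}$.
After $N\ge\eps^{-1/(1+a)}$ training problems, the expected test cost is at most a constant, depending on $a$, times $\eps^{-1/(1+a)}$.
The guarantee from the warm start alone is of order $1/\eps$.

\subsection{Optimality}

The lower bounds here and in Section~\ref{sec:truth} allow the solver to move between the problems in any order.
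They also hold for averaged operators.
Indeed, replacing a contraction $T$ by $(I+T)/2$ gives a firmly nonexpansive contraction with the same fixed point and half the residual.

\begin{lemma}\label{lem:haar}
For every integer $t\ge1$ and every $\eps>0$, there is a distribution of affine contractions on $\R^p$, with $p\le Ct$, whose fixed points have norm at most $C\eps t$ and which has the following property.
With probability at least $4/5$, any given randomized solver fails to solve the problem in $t$ evaluations.
\end{lemma}

The proof is in Appendix~\ref{app:haar}.

\begin{theorem}\label{thm:lower}
For all $K\ge1$ and $R,\eps>0$ there is a dimension $p$ with the following property.
For every randomized solver, even one with ground truth, there are $K$ affine contractions on $\R^p$, with $h_i=0$ and $\|E\|_*\le R$, on which its expected cost is at least
\[
c\big(K+R/\eps+(KR/\eps)^{2/3}\big).
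\]
\end{theorem}

\begin{proof}
Let $t=\lfloor c_1\max\{R/(\eps K),(R/(\eps\sqrt K))^{2/3}\}\rfloor$ for a small absolute constant $c_1$.
The cost is always at least $K$, which proves the claim if $t=0$.
Otherwise, draw $K$ independent operators from Lemma~\ref{lem:haar}.
The matrix $E$ has rank at most $\min\{K,Ct\}$ and Frobenius norm at most $C\eps t\sqrt K$.
For small $c_1$, therefore,
\[
\|E\|_*\le\sqrt{\min\{K,Ct\}}\cdot C\eps t\sqrt K\le R .
\]
For each $i$, the other operators and their solutions are independent of $T_i$, so we may treat them as random choices of the solver.
Hence problem $i$ needs more than $t$ evaluations with probability at least $4/5$.
The expected cost is at least $4Kt/5$, and some realization of the operators attains this.
\end{proof}

\section{Training with or without ground truth}\label{sec:truth}

By Theorem~\ref{thm:lower}, ground truth does not help in the worst case when only the nuclear norm is bounded.
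It helps a great deal when the rank is bounded.
This is the case whenever a network with a narrow last layer can output the solutions exactly.

\begin{theorem}\label{thm:truth}
Let $2\le m\le D/\eps$ and $h_i=0$.
Consider sequences of $K$ contractions, in any dimension, whose fixed points have norm at most $D$ and lie in a common, unknown subspace of dimension at most $m$.
\begin{enumerate}
\item[(a)] With ground truth, a deterministic solver that takes the problems in order has cost at most $C(Km\log(D/\eps)+mD/\eps)$.
\item[(b)] Without ground truth, every deterministic solver has cost at least
\[
c\min\{K(\sqrt m\,D/\eps)^{2/3},\ e^{cm}\}
\]
on some such sequence.
\item[(c)] Without ground truth, every randomized solver has cost at least
\[
c\min\{K(D/\eps)^{2/5},\ e^{cm}\}
\]
with probability at least $1/2$ on some such sequence.
This holds even if each evaluation reveals the germ of the operator at the query point, and hence any derivatives it has there.
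\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $V$ be the span of the solutions revealed so far.
Run the \emph{Solve} step with $\Sigma=I+(6D/\eps)^2\Pi_V$, for which $\log\det\Sigma\le Cm\log(D/\eps)$.
If the new solution $z^\star$ lies in $V$, then $\|z^\star\|_{\Sigma^{-1}}<\eps/6$, and the first call succeeds by \eqref{eq:fail}.
Otherwise \eqref{eq:fail} bounds the extra cost by $CD/\eps$.
This second case increases $\dim V$, so it occurs at most $m$ times.
\end{proof}

Parts (b) and (c) are proved in Appendix~\ref{app:truth}.
There we answer all queries without reference to any subspace.
We then show that a random subspace contains, for each problem, a point that all the answers allow to be its fixed point.

The last three rows of Table~\ref{tab:summary} follow from this theorem and \eqref{eq:rank}.
In that regime $(\sqrt m\,D/\eps)^{2/3}\le D/\eps\le K$.
So \eqref{eq:rank} applies, and the first term of each minimum is at most $K^2$, which is below the second term when the table's constant $c$ is small enough.
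In particular, let $D/\eps$ be large, $K=\lceil D/\eps\rceil$, and $m=\lceil C\log K\rceil$.
The cost per problem is then $O(\log^2(D/\eps))$ with ground truth and $\Omega((D/\eps)^{2/5})$ without it.

Part (c) covers stochastic training on a residual loss with backpropagation, when the training evaluations are included in the cost.
It gives a precise form to the distinction between local and global information drawn by \citet{l2ws}.
The separation is a worst-case, black-box statement, and its contraction factors are extremely close to one.
For well-conditioned contractions, a solver can compute accurate solutions itself.
We also leave open the exact exponent of $D/\eps$ for randomized solvers in Table~\ref{tab:summary}, which lies between $2/5$ and $2/3$.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}

\paragraph{Each cut raises the potential.}
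The function $\Psi$ has compact sublevel sets, so its minimum under \eqref{eq:cuts} is attained whenever the constraints are feasible.
Let $(z,P)$ be the minimizer in some round.
Let $(z',P')$ satisfy the same constraints, and also $\ip{v}{z'}+\|v\|_{P'}\le\ip{v}{z}$ for some $v\ne0$.
We claim that
\begin{equation}\label{eq:rise}
\Psi(z',P')\ge\Psi(z,P)+1/15 .
\end{equation}
The claim is invariant under linear changes of coordinates, with $\Lambda$ and the cuts transformed accordingly.
So we may assume that $P'=I$ and $P=\operatorname{diag}(s_k^2)$, where $s_1\ge s_k>0$.
The new constraint then gives $\|d\|\ge1$ for $d=z'-z$.
Define
\[
\bar z=(z+z')/2,\qquad q_k=(s_k^2+6s_k+1)/8,\qquad \bar P=\operatorname{diag}(q_k)+dd^T/12 .
\]

We first show that $(\bar z,\bar P)$ satisfies the old constraints.
For any vector $a$, put
\[
\alpha=\|a\|_P,\quad \alpha'=\|a\|,\quad \sigma=(\alpha+\alpha')/2,\quad \omega=(\alpha'-\alpha)/2,\quad \tau=\ip{a}{d}.
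\]
We have $\sum_ks_ka_k^2\le\alpha\alpha'$ by the Cauchy--Schwarz inequality.
Minimizing over $\omega$ shows that $\tau^2/12\le\omega^2/2+(\tau/2+\omega)^2$.
Hence
\[
a^T\bar Pa\le\frac{\alpha^2+6\alpha\alpha'+\alpha'^2}{8}+\frac{\tau^2}{12}
=\sigma^2-\frac{\omega^2}{2}+\frac{\tau^2}{12}\le\sigma^2+(\tau/2+\omega)^2 .
\]
It follows that
\[
\ip{a}{\bar z}+\|a\|_{\bar P}\le\ip{a}{\bar z}+\sigma+|\tau/2+\omega|
=\max\{\ip{a}{z}+\alpha,\ \ip{a}{z'}+\alpha'\}.
\]
Taking $a=v_l$ proves feasibility.

Next we compare potentials.
We have $\bar P\preceq(P+P')/2+dd^T/12$.
Also, $\bar z^T\Lambda^{-1}\bar z$ equals the average of its values at $z$ and $z'$, minus $d^T\Lambda^{-1}d/4$.
So the sum of the quadratic and trace terms of $\Psi$ at $(\bar z,\bar P)$ is at most its average over the two given pairs.
Since $q_1\ge q_k\ge s_k$ and $\|d\|\ge1$,
\[
\frac{\det\bar P}{\sqrt{\det P\det P'}}
=\Big(1+\sum_k\frac{d_k^2}{12q_k}\Big)\prod_k\frac{q_k}{s_k}
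\ge\frac{q_1+1/12}{s_1}\ge\frac{6+2\sqrt{5/3}}{8}>e^{1/15}.
\]
Therefore $\Psi(z,P)\le\Psi(\bar z,\bar P)\le\frac12(\Psi(z,P)+\Psi(z',P'))-\frac1{30}$, which proves \eqref{eq:rise}.

\paragraph{Step 1 ends.}
Suppose that $y\in\mathcal C_{j+1}$, and let $l\le j$.
Since $y\in\mathcal C_l$, the projection inequality gives $\ip{Az_l-x_l}{x_l-y}\ge0$.
Thus $\ip{v_l}{x_l-y}\ge\ip{Fx_l}{x_l-y}\ge n\delta^2$, and in particular $v_l\ne0$.
Firm nonexpansiveness of $A$ gives $\ip{v_l}{z_l-x_l}\ge\|v_l\|^2$.
Adding these inequalities,
\[
\ip{v_l}{z_l-y}\ge n\delta^2+\|v_l\|^2\ge2\delta\sqrt n\,\|v_l\| .
\]
So the pair $(y,4n\delta^2I)$ is feasible in round $j+1$, and that round is well defined.
By \eqref{eq:rise}, $y\in\mathcal E$ and $\Sigma\succeq I$,
\[
j/15\le\Psi(y,4n\delta^2I)\le\tfrac12(n+\log\det\Sigma)\le n .
\]
There are therefore at most $15n+1$ rounds, each with two evaluations.
Step 3 adds $n+1$ evaluations, so the total is at most $34n$.

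\paragraph{Step 2 gives a valid certificate.}
When Step 1 ends, $\min_j\ip{Fx_j}{x_j-x}<n\delta^2$ for every $x\in\mathcal E$.
The minimax theorem then provides weights satisfying \eqref{eq:gap}.
With $b=\sum_j\lambda_j\ip{Fx_j}{x_j}$, condition \eqref{eq:gap} reads $b+2n\delta\|\bar g\|_\Sigma\le n\delta^2$.
Monotonicity of $F$ gives $\ip{\bar g}{z}\le b$ for every $z\in\fix T$.
If $\|\bar g\|_\Sigma>\delta$, we obtain $\ip{-\bar g}{z}\ge n\delta\|\bar g\|_\Sigma$, which is \eqref{eq:cert}.

\paragraph{Step 3 solves the problem.}
Now $\|\bar g\|\le\|\bar g\|_\Sigma\le\delta$.
By monotonicity and by \eqref{eq:gap} at $\bar x\in\mathcal E$, every $y\in\R^p$ satisfies
\begin{equation}\label{eq:transport}
\ip{Fy}{\bar x-y}\le\sum_j\lambda_j\ip{Fx_j}{x_j-y}\le n\delta^2+\delta\|\bar x-y\| .
\end{equation}
Let $w$ be the fixed point of the contraction $y\mapsto(\bar x+nAy)/(n+1)$, so that $\bar x-w=nFw$.
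With $f=\|Fw\|$, inequality \eqref{eq:transport} at $w$ gives $f^2\le\delta^2+\delta f$, and hence $f\le2\delta$.
Since $\|Tw-w\|=2f$, we have
\[
(k+2)\|y_{k+1}-w\|\le nf+(k+1)(\|y_k-w\|+2f).
\]
By induction $\|y_k-w\|\le(n+k)f$.
Thus $\|\bar x-y_n\|\le3nf\le6n\delta$.

We finish with the standard Lyapunov inequality for Halpern's iteration \citep[see][]{parkryu}, which we derive for completeness.
Put $a_k=\bar x-y_k$ and $F_k=Fy_k$.
The iteration reads $(k+2)a_{k+1}=(k+1)(a_k+2F_k)$, so
\[
y_{k+1}-y_k=\frac{a_{k+1}}{k+1}-2F_k=\frac{a_k-2(k+1)F_k}{k+2}.
\]
In $\ip{F_{k+1}-F_k}{y_{k+1}-y_k}\ge\|F_{k+1}-F_k\|^2$, pair the first expression with $F_{k+1}$ and the second with $F_k$.
This gives
\[
\frac{\ip{F_{k+1}}{a_{k+1}}-(k+1)\|F_{k+1}\|^2}{k+1}\ge\frac{\ip{F_k}{a_k}-k\|F_k\|^2}{k+2}.
\]
Since $a_0=0$, we conclude that $n\|F_n\|^2\le\ip{F_n}{a_n}$.
By \eqref{eq:transport}, the right side is at most $7n\delta^2$.
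The residual at $y_n$ is therefore at most $2\sqrt7\,\delta<\eps$.
\qed

\subsection{Proof of Lemma~\ref{lem:haar}}\label{app:haar}

Put $\kappa=240t$, $q=160\kappa$ and $\rho=\sqrt{1-1/\kappa}$.
Identify $\R^{2q}$ with $\mathbf C^q$.
Let $U$ be a Haar unitary matrix and $b$ a fixed unit vector, and set $Tx=\rho Ux+b$.
The fixed point is $z^\star=(I-\rho U)^{-1}b$.
We use the identity $\E|\tr U^k|^2=\min\{k,q\}$ for $k\ge1$ \citep{diaconis}.

By conditioning on its random choices, we may take the solver to be deterministic.
Orthonormalize its queries over $\mathbf C$, inserting a new direction whenever a query lies in the current span.
Continue after step $t$ to an orthonormal basis $v_1,\dots,v_q$, and put $w_j=Uv_j$.
The vector $v_{j+1}$ is determined by $w_1,\dots,w_j$.
Given these, unitary invariance makes $w_{j+1}$ uniform on the unit sphere of their orthogonal complement.
Define
\[
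U_j=\sum_{l\le j}w_lv_l^*,\quad R_j=(I-\rho U_j)^{-1},\quad H_j=R_j+R_j^*-I,\quad z_j=R_jb .
\]
From $\rho R_jU_j=\rho U_jR_j=R_j-I$ we obtain
\begin{equation}\label{eq:H}
H_j=R_j(I-\rho^2U_jU_j^*)R_j^*=R_j^*(I-\rho^2U_j^*U_j)R_j .
\end{equation}

\paragraph{The norm of $z^\star$.}
Since $U_q=U$, identity \eqref{eq:H} gives
\[
\|z^\star\|^2/\kappa=b^*H_qb=1+2\operatorname{Re}X,\qquad X=\sum_{k\ge1}\rho^kb^*U^kb .
\]
The law of $b^*U^kb$ does not depend on the unit vector $b$.
Averaging over $b$,
\[
\E|b^*U^kb|^2=\frac{\E|\tr U^k|^2+q}{q(q+1)}\le\frac2q .
\]
The law of $U$ is invariant under multiplication by a phase.
So the terms of $X$ are orthogonal and $\E X=\E X^2=0$.
It follows that $b^*H_qb$ has mean one and variance at most $4\kappa/q=1/40$.
By Chebyshev's inequality, $\kappa/2\le\|z^\star\|^2\le3\kappa/2$ with probability at least $9/10$.

\paragraph{The norm of $z_t$.}
Write $v=v_{j+1}$, $w=w_{j+1}$, $P=I-U_jU_j^*$ and $u=PR_j^*v$.
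Identity \eqref{eq:H} gives $R_jPR_j^*\preceq H_j$ and $|v^*R_jb|^2\le b^*H_jb$.
Since $U_jv=0$, we have $R_jv=v$, and so $\|u\|^2\le v^*H_jv=1$.
By the Sherman--Morrison formula,
\[
R_{j+1}-R_j=\frac{\rho R_jwv^*R_j}{1-\rho u^*w}=\sum_{k\ge0}\rho^{k+1}(u^*w)^kR_jwv^*R_j .
\]
The conditional law of $w$ is invariant under phases, so these terms are conditionally orthogonal and have mean zero.
Hence $R_j$, $H_j$ and $z_j$ are martingales.

Let $j<t$, and write $\E_j$ for expectation given $w_1,\dots,w_j$.
The squared modulus of a coordinate of a uniform unit vector in $\mathbf C^{q-j}$ is a variable $\xi\sim\operatorname{Beta}(1,q-j-1)$.
H\"older's inequality, applied to each coordinate of $R_jw$, gives
\[
\E_j\big[\|R_jw\|^2|u^*w|^{2k}\big]\le\tr(R_jPR_j^*)\,\E\xi^{k+1}.
\]
Moreover $\sum_{k\ge0}\E\xi^{k+1}=\E[\xi/(1-\xi)]=1/(q-j-2)$.
Therefore
\[
\E_j\|z_{j+1}-z_j\|^2\le\frac{(b^*H_jb)\tr H_j}{q-j-2}.
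\]
For every fixed unit vector $a$, the martingale property gives $\E(a^*H_ja)^2\le\E(a^*H_qa)^2\le41/40$.
By the Cauchy--Schwarz inequality, the numerator above has mean at most $41q/40$.
Summing the orthogonal increments yields $\E\|z_t\|^2\le1+2t\le3t$.
So $\|z_t\|^2\le30t=\kappa/8$ with probability at least $9/10$.

\paragraph{The residual.}
Both events hold with probability at least $4/5$, and then $\|z^\star-z_t\|\ge\sqrt{\kappa/8}$.
Each of the first $t$ queries $x$ satisfies $Ux=U_tx$.
Thus
\[
x-Tx=(I-\rho U)(x-z^\star)=(I-\rho U_t)(x-z_t).
\]
Since $1-\rho\ge1/(2\kappa)$, this gives $\|z^\star-z_t\|\le4\kappa\|x-Tx\|$.
Hence $\|x-Tx\|>1/(12\sqrt\kappa)$.

Finally, condition on $\|z^\star\|^2\le3\kappa/2$.
This event contains the favorable one, so the probability of the latter does not decrease.
Rescaling the space by $12\eps\sqrt\kappa$ makes these residuals exceed $\eps$ and gives $\|z^\star\|\le15\eps\kappa$.
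\qed

\subsection{Proof of Theorem~\ref{thm:truth}(b) and (c)}\label{app:truth}

We construct fixed points in a subspace of dimension at most $m+1$.
Replacing $m$ by $m-1$ then changes only the constants.
We use the theorem of \citet{kirszbraun}: a $\beta$-Lipschitz map from a subset of $\R^p$ to $\R^p$ has a $\beta$-Lipschitz extension to $\R^p$.
The integer $n\ge2$ is chosen at the end.

\paragraph{A family of nonexpansive maps.}
In $\R^{4n}$, let
\[
\mathcal U=\{u\in[0,1]^{4n}:\mathbf 1^Tu=2n\},\qquad
\mathcal D=\{x:\ip{u}{x}\ge2n\text{ for all }u\in\mathcal U\}.
\]
Every point of the polyhedron $\mathcal D$ has more than $2n$ coordinates that are at least one.
Write $x'=\Pi_{\mathcal D}x$.
The optimality conditions of this projection give $s\ge0$ and $u\in\mathcal U$ with
\begin{equation}\label{eq:proj}
x'=x+su,\qquad s(\ip{u}{x'}-2n)=0 .
\end{equation}

Let $S$ be a set of $n$ coordinates.
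Call a nonexpansive map $B$ \emph{admissible for $S$} if it fixes every vector that vanishes on $S$, and $x-Bx$ is always nonnegative and supported on $S$.
For such a map, $G=B\circ\Pi_{\mathcal D}$ satisfies
\begin{equation}\label{eq:res}
\|x-Gx\|\ge\frac{\|x'-Bx'\|_1}{2\sqrt n}.
\end{equation}
To see this, let $a$ equal $1$ on $S$ and $-1$ elsewhere.
Then $\|a\|=2\sqrt n$ and $\ip{a}{u}\le0$.
Taking the inner product of $a$ with $x-Gx=(x'-Bx')-su$ proves \eqref{eq:res}.

For each problem $i$ we now choose a map $B_i$, admissible for some set $S_i$, and put $G_i=B_i\circ\Pi_{\mathcal D}$.
We also specify numbers $t$ and $\ell$.
Call problem $i$ \emph{hard} if $\|x'-B_ix'\|_1\ge\ell$ at each of its first $t$ queries $x$.

\paragraph{Deterministic solvers.}
Take $t=n$ and $\ell=1$.
For a list of distinct coordinates $j_1,\dots,j_n$, define $B$ by
\[
a_0=0,\qquad (Bx)_{j_k}=\min\{a_{k-1},x_{j_k}\},\qquad a_k=\max\{a_{k-1},x_{j_k}\},
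\]
with the other coordinates unchanged.
Sorting two numbers is nonexpansive, so $B$ is nonexpansive.
It is admissible for $\{j_1,\dots,j_n\}$, and $\|x-Bx\|_1=a_n$.

We build the list of each problem during the run.
At its $k$th query $x$, for $k\le n$, let $j_k$ index the largest coordinate of $x'$ not yet listed.
Coordinates listed later are at most $a_k$ at this query, so they do not affect the answer.
Also $a_n\ge x'_{j_k}\ge1$.
After the run we complete any unfinished lists arbitrarily.
Every problem is then hard.

\paragraph{Randomized solvers.}
Take $t=\lfloor n/220\rfloor$ and $\ell=1/(4n)$.
Independently for each problem, mark each pair $(j,k)$ with $1\le j\le4n$ and $1\le k\le n$ independently with probability $1/(40n)$.
The \emph{value} of the pair at $x$ is $x_j-k/(2n)$.
Let $f(x)$ be the maximum of zero and the values of the marked pairs, and let $B$ be the proximal operator of $\ell f$.
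With probability at least $9/10$ there are at most $n$ marks, and then $B$ is admissible for some $S$.
Otherwise we replace $B$ by the identity and take any $S$.
It suffices to analyze the run without this replacement and add $1/10$ to the failure probability.

The map $B$ lowers each coordinate by at most $\ell$.
So a marked pair that attains $f(Bx')$ has value at least $f(x')-\ell$ at $x'$.
By the optimality condition of the proximal operator, the germ of $B$ at $x'$ is therefore determined by the marked pairs of value at least $f(x')-1/(3n)$.

To answer a query, inspect the pairs not yet inspected in decreasing order of value at $x'$, until a mark is found or none remain.
Then inspect all remaining pairs whose value is within $1/(3n)$ of that mark.
There is at most one such pair per coordinate.
The inspected pairs determine the answer and its germ, and each query inspects at most $40n+4n$ pairs in expectation.

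By Markov's inequality, the first $t$ queries inspect fewer than $2n^2$ pairs with probability at least $9/10$.
At every $x'\in\mathcal D$, more than $2n^2$ pairs have value at least $1/2$.
So on this event each of those queries finds a mark of value at least $1/2$.
Then $f(Bx')>0$, every subgradient at $Bx'$ is a probability vector, and $\|x'-Bx'\|_1=\ell$.
Each problem is thus hard with probability at least $4/5$.
By Markov's inequality again, at least $K/2$ problems are hard with probability at least $3/5$.

\paragraph{The simulated run.}
The rest of the proof is common to both cases.
We append one coordinate, which will let us turn the maps into strict contractions.
Put
\[
Q=\lfloor e^{m/96}/30\rfloor,\qquad \zeta=2^{-Q}/60,\qquad D_0=3200\,(n/\sqrt m+\sqrt n).
\]
Choose $\eta\in(0,1/4]$ with $\eta D_0^2\le\zeta^2/2$ and $\eta D_0\le\ell/(8\sqrt n)$.
Draw $y^\star$ uniformly from $[0,1]$.
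Let $\psi$ be the nonexpansive map that moves $y\in\R$ towards $y^\star$ by $\min\{\zeta,|y-y^\star|\}$, and set $\hat G_i(x,y)=(G_ix,\psi(y))$.
Run the solver for at most $Q$ evaluations against the maps $(1-\eta)\hat G_i$.
The two hardness arguments above apply to this run, since $y^\star$ is independent of the marks.

Condition on all randomness except $y^\star$.
Until some query has $|y-y^\star|\le\zeta$, the answers depend on $y^\star$ only through the signs of $y-y^\star$.
The first such query must therefore be one of fewer than $2^Q$ values that do not depend on $y^\star$.
So with probability at least $29/30$,
\begin{equation}\label{eq:eventone}
|y-y^\star|>\zeta\quad\text{at every query.}
\end{equation}

\paragraph{Planting the solutions.}
Independently of the run, draw $b^1,\dots,b^m\in\{0,1\}^{4n}$ with independent entries of mean $1/n$.
Define
\[
w_i=\frac{288n}{m}\sum_{l\,:\ b^l\text{ vanishes on }S_i}b^l,\qquad z_i^\star=(w_i,y^\star).
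\]
The points $z_i^\star$ lie in a subspace of dimension at most $m+1$, and $B_iw_i=w_i$.
We have $\E\|\sum_lb^l\|^2\le4m+4m^2/n$, and all entries are nonnegative.
By Markov's inequality, with probability at least $29/30$,
\begin{equation}\label{eq:eventtwo}
\|z_i^\star\|\le D_0\quad\text{for all }i .
\end{equation}

Consider a query to problem $i$ and its vector $u$ from \eqref{eq:proj}.
The $3n$ entries of $u$ outside $S_i$ sum to at least $n$, so at least $n/2$ of them are at least $1/6$.
Each $b^l$ vanishes on $S_i$ with probability at least $1/4$.
Independently, it has a one among those entries with probability at least $1-e^{-1/2}>1/3$.
By the Chernoff bound, at least $m/24$ indices $l$ have both properties, except with probability $e^{-m/96}$.
In that case $\ip{u}{w_i}\ge2n$.
A union bound shows that, with probability at least $29/30$,
\begin{equation}\label{eq:eventthree}
\ip{u}{w_i}\ge2n\quad\text{at every query to every problem }i .
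\end{equation}

Suppose that \eqref{eq:eventone}--\eqref{eq:eventthree} hold, which has probability at least $9/10$.
Let $z=(x,y)$ be a query to problem $i$.
By \eqref{eq:proj} and \eqref{eq:eventthree},
\[
\|x-w_i\|^2\ge\|x'-w_i\|^2+2s\ip{u}{w_i-x'}\ge\|x'-w_i\|^2\ge\|G_ix-w_i\|^2 .
\]
Together with \eqref{eq:eventone}, this gives
\begin{equation}\label{eq:fejer}
\|\hat G_iz-z_i^\star\|^2\le\|z-z_i^\star\|^2-\zeta^2 .
\end{equation}
Convexity of the squared norm and the choice of $\eta$ then yield
\begin{equation}\label{eq:strict}
\|(1-\eta)\hat G_iz-z_i^\star\|^2\le(1-\eta)\|\hat G_iz-z_i^\star\|^2+\eta D_0^2<(1-\eta)\|z-z_i^\star\|^2 .
\end{equation}

\paragraph{The operators.}
Let $\Omega_i$ be the open set on which the left side of \eqref{eq:strict} is less than the right side.
Consider the map that equals $(1-\eta)\hat G_i$ on $\Omega_i$ and fixes $z_i^\star$.
It is $\sqrt{1-\eta}$-Lipschitz, so Kirszbraun's theorem extends it to a contraction $T_i$ with unique fixed point $z_i^\star$.
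Under \eqref{eq:eventone}--\eqref{eq:eventthree}, every query to problem $i$ lies in $\Omega_i$.
The first $Q$ evaluations on $T_1,\dots,T_K$, including their germs, then coincide with the simulated run.

At such a query,
\[
z-T_iz=(1-\eta)(z-\hat G_iz)+\eta(z-z_i^\star)+\eta z_i^\star .
\]
By \eqref{eq:fejer}, the first two terms have a nonnegative inner product.
So \eqref{eq:res} shows that each of the first $t$ queries to a hard problem has residual at least
\[
\frac34\cdot\frac{\ell}{2\sqrt n}-\eta D_0\ge\frac{\ell}{4\sqrt n}.
\]
We carry out the whole construction in coordinates scaled by $5\eps\sqrt n/\ell$.
These residuals then exceed $\eps$, and the fixed points have norm at most $5\eps\sqrt n\,D_0/\ell$.

\paragraph{Choosing $n$.}
For (b), this norm is at most $C\eps(n^{3/2}/\sqrt m+n)$.
Since $m\le D/\eps$, it is at most $D$ for $n=\lfloor c_1(\sqrt m\,D/\eps)^{2/3}\rfloor$ with a small absolute constant $c_1$.
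Fix any outcome satisfying \eqref{eq:eventone}--\eqref{eq:eventthree}.
All problems are hard, so the cost is at least $\min\{Kn,Q+1\}$.

For (c), the norm is at most $C\eps n^{5/2}$, so we take $n=\lfloor c_1(D/\eps)^{2/5}\rfloor$.
With probability at least $3/5-1/10=1/2$, conditions \eqref{eq:eventone}--\eqref{eq:eventthree} hold and at least half of the problems are hard.
The cost is then at least $\min\{Kt/2,Q+1\}$.
The operators depend only on the marks, on $y^\star$ and on the vectors $b^l$.
We can therefore fix these so that the same event has probability at least $1/2$ over the random choices of the solver.
This choice necessarily satisfies \eqref{eq:eventtwo}.

If $n<2$ in (b), or $n<220$ in (c), the claim follows because the cost is at least $K$.
\qed

\end{document}
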